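\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\te}{\tilde{e}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Can the normal equations give us the bootstrap variance in high dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the randomly weighted pairs bootstrap for least squares with $n$
observations and $p$ Gaussian predictors, where $p/n\to\kappa\in(0,1)$.
El Karoui and Purdom found the limit of the expected bootstrap variance in this
setting. We give a short, self-contained proof of their theorem, which needs two
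moments of the weights instead of eight.

The limit is a difference of two terms, originally computed by two different
arguments. We obtain both from one exact identity, a consequence of the normal
equations. The only input from random matrix theory is an inverse Wishart
moment, which we derive in a few lines. We also give short proofs of the two
companion theorems, on the jackknife and on the risk of robust regression as
$\kappa\to1$.
\end{abstract}

\section{Introduction}

The bootstrap \cite{Efron} measures the variability of an estimator by refitting
it to randomly reweighted copies of the data. In the linear model
$$
y_i=X_i^\top\beta+\eps_i,\qquad 1\le i\le n,\qquad X_i\in\mathbb{R}^p,
$$
the \emph{pairs bootstrap} for least squares draws weights $w=(w_1,\dots,w_n)$
and computes
$$
\bh_w=\argmin_{b\in\mathbb{R}^p}\sum_{i=1}^n w_i(y_i-X_i^\top b)^2 .
$$
For a fixed contrast $v$, the variance of $v^\top\bh_w$ given the data is then
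used as an estimate of the sampling variance of $v^\top\bh$, where $\bh$ is the
unweighted estimator.

\paragraph{The high-dimensional problem}
El Karoui and Purdom \cite{EKP} showed that this estimate can be wrong by a large
factor when $p/n\to\kappa\in(0,1)$. Their main theorem gives the limit of its
expectation for Gaussian designs and i.i.d.\ weights. They use the formula to
explain the conservative intervals seen in simulations and to construct weights
that remove the bias. Our purpose is to give the formula an elementary proof.

\paragraph{The idea: one identity for two fits}
Fit the same data with two sets of weights $w$ and $w'$, and call the residuals
$e_i$ and $e_i'$. The vector $(w_ie_i)$ is orthogonal to the columns of the
design, while $(\eps_i-e_i')$ lies in their span. Hence
\begin{equation}\label{eq:orth}
\sum_i w_i\,e_i\,e_i'=\sum_i w_i\,e_i\,\eps_i .
\end{equation}
Each residual is a leave-one-out prediction error multiplied by a scalar that
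depends, in the limit, only on the weight of that observation. So the
expectation of \eqref{eq:orth} is a linear equation with one unknown, the
covariance of the two prediction errors. Taking $w'=w$ gives the first term of
the El Karoui--Purdom formula. Taking $w'$ independent of $w$ gives the second.

\subsection{Organization and main results}

In Section \ref{sec:pairs} we state the bootstrap variance theorem
(Theorem \ref{thm:pairs}) and the two-fit formula behind it. The entire proof,
including every auxiliary estimate, is in Appendix \ref{app:pairs}.

Sections \ref{sec:jack} and \ref{sec:resid} treat the other two theorems of
\cite{EKP}. For the jackknife we obtain the limit with an error term of order
$1/n$. For the risk of robust regression we remove the assumption that the loss
is quadratic near zero. Neither section is needed for Theorem \ref{thm:pairs}.

\subsection{Background: existing derivations}

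The proof in \cite[Section S5]{EKP} splits the problem by the law of total
variance. The risk of the bagged estimator is found by leaving out one predictor
and one observation, using expansions and stability estimates from
\cite{EBBLY,EK13}. The risk of $\bh_w$ is found separately, by differentiating a
resolvent equation in its spectral parameter. This requires control of the
derivative of the error term, and a ridge regularization is invoked to handle
expectations.

Later work treats broader models with heavier tools. Wu and Sun \cite{WuSun}
use Stieltjes transforms to find the risks of weighted and bagged least squares,
conditional on the design and the weights. They allow zero weights and $p>n$.
Clart\'e et al.\ \cite{Clarte} obtain resampling variances for ridge-penalized
estimators from the state evolution of coupled message passing algorithms.
Du and Patil \cite{DuPatil} study weighted ridge regression through asymptotic
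freeness. For subsampling, where the weights are $0$ or $1$, LeJeune, Javadi and
Baraniuk \cite{LJB} give exact finite-sample formulas. Each fit is then an
ordinary least-squares fit, which is not so for general weights.

The proof below uses no spectral parameter, differentiation or regularization.
It does not expand $\bh_w$ in a left-out predictor, and it never compares risks
at two sample sizes.

\paragraph{Ideas taken from earlier work}
The reduction to an isotropic design and the use of leave-one-out prediction
errors follow \cite{EBBLY,EKP}. Writing the bootstrap variance as a difference of
two inner products, and allowing a general joint law for the two weights, is the
viewpoint of \cite{Clarte}. The closest precedents for our method are
\cite{BDKPT,BK}, which relate the inner product of two subsample estimators to
that of their residuals. In \cite{BDKPT} this is done with variants of Stein's
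formula. Our evaluation of the right side of \eqref{eq:orth} uses the fact behind
the leave-out variance estimator of \cite{KSS}. Lemma \ref{lem}(a) is known, and
its proof is the standard rank-one argument of \cite{SB}, run at the origin.
What we add is the use of \eqref{eq:orth} to close the computation in one step.

\subsection{Notations and conventions}

The design $X$ is the $n\times p$ matrix with rows $X_i^\top$. The errors
$\eps_i$ are i.i.d.\ with mean $0$ and variance $\sigma_\eps^2\in(0,\infty)$.
Design, errors and weights are mutually independent. As in \cite{EKP}, limits in
$n$ are taken with $p/n\to\kappa\in(0,1)$, and we may suppose $n\ge p+5$. The law
of the weights is fixed, while $\beta$, $\Sigma$ and the deterministic vector
$v\neq0$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite
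order. Transposes are written $\top$, never with a prime.

\section{Pairs Bootstrap}\label{sec:pairs}

\subsection{The expected variance for least squares}

The following is the theorem of \cite[Section 3.1]{EKP}, with the assumption of
eight moments relaxed to two. The normalization $\E w_1=1$ made there is not
needed.

\begin{theorem}\label{thm:pairs}
Let the $X_i$ be i.i.d.\ $\mathcal{N}(0,\Sigma)$ with $\Sigma$ positive definite.
Let the $w_i$ be i.i.d.\ with $w_i\ge\eta>0$ and $\E w_1^2<\infty$. Define $c>0$
by $\E[1/(1+cw_1)]=1-\kappa$. Then
\begin{equation}\label{eq:main}
p\,\frac{\E\big[\var(v^\top\bh_w\mid X,y)\big]}{v^\top\Sigma^{-1}v}
\longrightarrow
\sigma_\eps^2\left[\frac{\kappa}{1-\kappa-\E\big[(1+cw_1)^{-2}\big]}
-\frac{1}{1-\kappa}\right].
\end{equation}
\end{theorem}

\noindent The constant $c$ exists and is unique because $F(s)=\E[1/(1+sw_1)]$ is
continuous and decreases strictly from $1$ to $0$ on $[0,\infty)$.

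\subsection{One formula for both terms}

It is enough to treat the \emph{null case} $\beta=0$, $\Sigma=\Id_p$,
$\eps_i\sim\mathcal{N}(0,1)$. There the theorem follows from the next statement.
Both are proved in Appendix \ref{app:pairs}.

\begin{proposition}\label{prop}
Let $(w_i,w_i')$ be i.i.d.\ pairs, where $w_i$ is as in Theorem \ref{thm:pairs}
and $w_i'$ has the same law as $w_i$. In the null case,
\begin{equation}\label{eq:twofit}
1+\E\big[\bh_w^\top\bh_{w'}\big]\longrightarrow
\E\left[\frac{w_1}{1+cw_1}\right]\Big/\;
\E\left[\frac{w_1}{(1+cw_1)(1+cw_1')}\right].
\end{equation}
\end{proposition}

\paragraph{Interpretation}
The left side of \eqref{eq:twofit} is the covariance of the errors that the two
fits make in predicting a new response. Accordingly, the first term in
\eqref{eq:main} is the mean squared prediction error of one reweighted fit, and
the second is that of the bagged fit.

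\paragraph{Scope}
Like the original, Theorem \ref{thm:pairs} concerns independent weights bounded
away from zero. It covers the corrected weights
$1-\alpha+\alpha\,\mathrm{Poisson}(1)$, $0\le\alpha<1$, proposed in \cite{EKP}.
We make no claim for multinomial or Poisson weights, for which the resampled
design is singular with positive probability.

\section{The Jackknife}\label{sec:jack}

Let $\bh_{(i)}$ be the unweighted estimator computed without observation $i$, and
let $\tilde\beta$ be the average of the $\bh_{(i)}$. The jackknife estimates
$\var(v^\top\bh)$ by
$$
\mathrm{varJACK}=\frac{n-1}{n}\sum_{i=1}^n\big(v^\top[\bh_{(i)}-\tilde\beta]\big)^2 .
$$
The limit in the next theorem is the result of \cite[Section 4.1]{EKP}. The proof
is in Appendix \ref{app:jack}.

\begin{theorem}\label{thm:jack}
If the $X_i$ are i.i.d.\ $\mathcal{N}(0,\Sigma)$ with $\Sigma$ positive definite,
then
$$
\frac{\E[\mathrm{varJACK}]}{\var(v^\top\bh)}
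=\frac{n-1}{n-p-2}+O(1/n)\longrightarrow\frac{1}{1-\kappa}.
$$
\end{theorem}

\section{Residual Bootstrap}\label{sec:resid}

The analysis of the residual bootstrap in \cite[Section 2.4]{EKP} concerns the
limit $r$ of $\|\bh_\rho-\beta\|$, where $\bh_\rho$ minimizes
$\sum_i\rho(y_i-X_i^\top b)$ for a convex loss $\rho$. It starts from the
following characterization, introduced in \cite{EBBLY} and proved in \cite{EK13}
under the assumptions that \cite{EKP} adopts. There is a $\gamma>0$ such that
\begin{equation}\label{eq:system}
\E[f'(z)]=1-\kappa,\qquad \E\big[(z-f(z))^2\big]=\kappa r^2 .
\end{equation}
Here $f(x)=\argmin_u\{\gamma\rho(u)+(x-u)^2/2\}$ and $z=\eps_1+rZ$, with
$Z\sim\mathcal{N}(0,1)$ independent of $\eps_1$. We start from the same system
and do not rederive it.

\begin{theorem}\label{thm:resid}
Let $\rho$ be convex with a minimum at $0$. For each $\kappa$ close to $1$, let
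$(\gamma,r)$ be a positive solution of \eqref{eq:system}. Then
$r^2\sim\sigma_\eps^2/(1-\kappa)$ as $\kappa\to1$.
\end{theorem}

\noindent The condition in \cite{EKP}, that $\rho'(x)\sim x$ near $0$, implies
that $0$ is a minimum. Theorem \ref{thm:resid} also applies to $\rho(x)=|x|$. The
proof is in Appendix \ref{app:resid}.

\section{Conclusion}

Once the leverage of an observation is known as a function of its weight, the
normal equations determine the expected bootstrap variance. The weighted and
bagged estimators need no separate analyses, because they correspond to two
couplings of the weights in the same identity. For other convex losses,
\eqref{eq:orth} holds with $w_i\rho'(e_i)$ in place of $w_ie_i$. The residuals
are then nonlinear in the prediction errors, so the equation no longer closes in
one step.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}\textbf{APPENDIX}\end{center}

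\section{Expected bootstrap variance (Proof of Theorem \ref{thm:pairs})}
\label{app:pairs}

\subsection{Reduction to Proposition \ref{prop}}\label{app:reduce}

Let $D=\mathrm{diag}(w_1,\dots,w_n)$. Then $\bh_w-\beta=A\eps$ with
$A=(X^\top DX)^{-1}X^\top D$. Replacing $X_i$ by $\Sigma^{-1/2}X_i$ and $v$ by
$\Sigma^{-1/2}v$ leaves $v^\top A$ unchanged, so we may take $\beta=0$ and
$\Sigma=\Id_p$. The bootstrap variance is a quadratic form in $\eps$ whose
coefficients depend on $X$. Its expectation therefore involves the error law only
through the factor $\sigma_\eps^2$, and we may take $\eps_i\sim\mathcal{N}(0,1)$.

Applying an orthogonal map to all the $X_i$ applies it to $\bh_w$ and preserves
the law of the data. So $\E[\cov(\bh_w\mid X,y)]$ is a multiple of $\Id_p$. The
left side of \eqref{eq:main} is its trace, namely
$$
\big(1+\E\|\bh_w\|^2\big)-\big(1+\E[\bh_w^\top\bh_{w'}]\big),
\qquad w'\text{ an independent copy of }w .
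$$
Apply Proposition \ref{prop} to each bracket. With identical weights, the limit
is
$$
\frac{\E[cw_1/(1+cw_1)]}{\E[cw_1/(1+cw_1)^2]}
=\frac{\kappa}{1-\kappa-\E[(1+cw_1)^{-2}]}.
$$
With independent weights, the denominator in \eqref{eq:twofit} factors and the
limit is $1/(1-\kappa)$. This gives \eqref{eq:main}.

\subsection{Proof of Proposition \ref{prop}}

Add one more independent observation, with its own pair of weights, and give it
the index $0$. The estimators $\bh_w$ and $\bh_{w'}$ still use only observations
$1,\dots,n$. Put
$$
S_0=X^\top DX,\qquad c_0=X_0^\top S_0^{-1}X_0,\qquad \te=\eps_0-X_0^\top\bh_w ,
$$
and mark with a prime the same quantities for $w'$. The pair $(\te,\te')$ is
independent of $(w_0,w_0')$, and
$$
\E[\te\,\te']=1+\E[\bh_w^\top\bh_{w'}].
$$
We need two estimates, proved in the next subsection. They also hold for $c_0'$
and $\te'$.

\begin{lemma}\label{lem}
\textup{(a)} $c_0\to c$ in probability. \quad \textup{(b)} $\E[\te^4]=O(1)$.
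\end{lemma}

\paragraph{The exact identity}
Let $b$ be the fit with weights $w$ to all $n+1$ observations, with residuals
$e_i=\eps_i-X_i^\top b$. The normal equations $\sum_{i=0}^n w_ie_iX_i=0$ can be
written as $S_0(b-\bh_w)=w_0e_0X_0$. Multiplying by $X_0^\top S_0^{-1}$ gives
$\te-e_0=c_0w_0e_0$. Thus
\begin{equation}\label{eq:loo}
e_0=\frac{\te}{1+c_0w_0},\qquad\text{and likewise}\qquad
e_0'=\frac{\te'}{1+c_0'w_0'} .
\end{equation}
The inner product of the normal equations with $b'$ is \eqref{eq:orth}, summed
over $0\le i\le n$. The observations are exchangeable, so
$\E[w_0e_0e_0']=\E[w_0e_0\eps_0]$. Both products are integrable by
\eqref{eq:loo} and Lemma \ref{lem}(b). Given all predictors and weights,
$\te\,\eps_0$ has mean $1$. Substituting \eqref{eq:loo} therefore yields
\begin{equation}\label{eq:exact}
\E\left[\frac{w_0}{(1+c_0w_0)(1+c_0'w_0')}\;\te\,\te'\right]
=\E\left[\frac{w_0}{1+c_0w_0}\right].
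\end{equation}

\paragraph{Passing to the limit}
Both fractions in \eqref{eq:exact} lie between $0$ and $w_0$, which is square
integrable. By Lemma \ref{lem}(a) and dominated convergence, replacing $c_0$ and
$c_0'$ by $c$ changes each of them by $o(1)$ in $L^2$. By Lemma \ref{lem}(b),
$\te\,\te'$ is bounded in $L^2$. So, by Cauchy--Schwarz, the replacement changes
each side of \eqref{eq:exact} by $o(1)$. The fraction on the left is then
independent of $\te\,\te'$, and we obtain
$$
\E\left[\frac{w_0}{(1+cw_0)(1+cw_0')}\right]\E[\te\,\te']
=\E\left[\frac{w_0}{1+cw_0}\right]+o(1).
$$
This is \eqref{eq:twofit}. \qed

\subsection{Proof of Lemma \ref{lem}}

\paragraph{Inverse Wishart moments}
We use the classical formulas (see \cite{Haff})
\begin{equation}\label{eq:wishart}
\E\big[(X^\top X)^{-1}\big]=\frac{\Id_p}{n-p-1},\qquad
\E\big[(X^\top X)^{-2}\big]=\frac{(n-1)\,\Id_p}{(n-p)(n-p-1)(n-p-3)} .
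\end{equation}
To check them, note that both matrices are multiples of $\Id_p$ by rotation
invariance. The first column of $(X^\top X)^{-1}$ is $(1,-u^\top)^\top/Q$, where
$u$ is the coefficient vector and $Q$ the residual sum of squares in the
regression of the first column of $X$ on the others. Here $Q\sim\chi^2_{n-p+1}$
is independent of $u$. The first formula is $\E[Q^{-1}]=1/(n-p-1)$. Applied to
the other $p-1$ columns, it gives $\E\|u\|^2=(p-1)/(n-p)$. The second formula is
the product of $1+\E\|u\|^2$ and $\E[Q^{-2}]=1/[(n-p-1)(n-p-3)]$.

Since $S_0\succeq\eta X^\top X$, comparing ordered eigenvalues gives
\begin{equation}\label{eq:frob}
\|S_0^{-1}\|_F\le\eta^{-1}\|(X^\top X)^{-1}\|_F,\qquad\text{where}\quad
\E\|(X^\top X)^{-1}\|_F^2=O(1/n)\ \text{ by \eqref{eq:wishart}}.
\end{equation}

\paragraph{Part (a)}
Let $S=\sum_{i=0}^n w_iX_iX_i^\top$ and $t=\tr S^{-1}$. Given $S_0$, the variable
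$c_0$ has mean $\tr S_0^{-1}$ and variance $2\|S_0^{-1}\|_F^2$. The matrix
$S_0^{-1}-S^{-1}$ has rank one and lies between $0$ and $S_0^{-1}$, so its trace
lies between $0$ and $\|S_0^{-1}\|_F$. By \eqref{eq:frob}, $c_0-t\to0$ in
probability.

Put $c_i=X_i^\top(S-w_iX_iX_i^\top)^{-1}X_i$ for $0\le i\le n$. The
Sherman--Morrison formula gives $1/(1+c_iw_i)=1-w_iX_i^\top S^{-1}X_i$, and these
numbers sum to $n+1-p$. With $F_n(s)=\frac1{n+1}\sum_{i=0}^n 1/(1+sw_i)$,
exchangeability gives
$$
\E\left|F_n(t)-\frac{n+1-p}{n+1}\right|\le\E\min\{1,\;w_0|c_0-t|\}\longrightarrow0 .
$$
Hence $F_n(t)\to1-\kappa=F(c)$ in probability. Fix $0<\delta<c$. By the law of
large numbers $F_n(c\pm\delta)\to F(c\pm\delta)$, so
$F_n(c+\delta)<F_n(t)<F_n(c-\delta)$ with probability tending to one. Since $F_n$
is decreasing, $|t-c|<\delta$ on that event. Thus $t\to c$, and so $c_0\to c$, in
probability.

\paragraph{Part (b)}
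Write $A=B^\top D^{1/2}$ with $B=D^{1/2}XS_0^{-1}$, so that $B^\top B=S_0^{-1}$.
Then
$$
\|A\|_F^2=\tr(DBB^\top)\le\|D\|_F\,\|BB^\top\|_F=\|D\|_F\,\|S_0^{-1}\|_F .
$$
By \eqref{eq:frob} and the independence of $D$ and $X$,
$$
\E\|A\|_F^4\le\eta^{-2}\,n\,\E[w_1^2]\cdot O(1/n)=O(1).
$$
Given $\bh_w=A\eps$, the variable $\te$ is $\mathcal{N}(0,1+\|A\eps\|^2)$. Given
$A$, the Gaussian vector $A\eps$ satisfies $\E\|A\eps\|^4\le3\|A\|_F^4$.
Therefore $\E[\te^4]=3\,\E[(1+\|A\eps\|^2)^2]\le6+18\,\E\|A\|_F^4=O(1)$.

This proves the lemma and completes the proof of Theorem \ref{thm:pairs}. \qed

\section{Expected jackknife variance (Proof of Theorem \ref{thm:jack})}
\label{app:jack}

As in Section \ref{app:reduce}, we may work in the null case with $\|v\|=1$. Put
$d_i=v^\top(\bh-\bh_{(i)})$, so that
$$
\mathrm{varJACK}=\frac{n-1}{n}\Big[\sum_i d_i^2-\frac1n\Big(\sum_i d_i\Big)^2\Big].
$$
Let $e$ now be the vector of ordinary least-squares residuals. The normal
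equations give the usual deletion formula $d_i=a_ie_i$, where
$a_i=v^\top(X^\top X-X_iX_i^\top)^{-1}X_i$.

Given $X$, the vector $e$ is centered and uncorrelated with $\bh$. Hence, by
\eqref{eq:wishart},
$$
\E[d_i^2]=\var(v^\top\bh_{(i)})-\var(v^\top\bh)=\frac1{n-p-2}-\frac1{n-p-1}.
$$
Also $\cov(e\mid X)\preceq\Id_n$. So \eqref{eq:wishart}, with $n-1$ rows, gives
$$
\E\Big[\Big(\sum_i d_i\Big)^2\Big]\le\sum_i\E[a_i^2]
=n\,v^\top\E\big[(X^\top X-X_1X_1^\top)^{-2}\big]v=O(1/n).
$$
It follows that
$$
\E[\mathrm{varJACK}]=\frac{n-1}{(n-p-1)(n-p-2)}+O(n^{-2}).
$$
Dividing by $\var(v^\top\bh)=1/(n-p-1)$ finishes the proof. \qed

\section{The risk for $\kappa$ near 1 (Proof of Theorem \ref{thm:resid})}
\label{app:resid}

Write $\eps=\eps_1$, $\delta=1-\kappa$, $s=r\sqrt\delta$, $R=f(z)$ and
$m=(\E R^2)^{1/2}$. The proximal map $f$ is nondecreasing and $1$-Lipschitz, and
$f(0)=0$. So $R$ and $z-R$ both lie between $0$ and $z$, and $m<\infty$.

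Gaussian integration by parts and the first equation of \eqref{eq:system} give
$\E[ZR]=r\delta$. Expanding $z-R=rZ+(\eps-R)$ in the second equation then gives
$$
s^2=\E[(\eps-R)^2],\qquad\text{so that}\qquad |s-\sigma_\eps|\le m .
$$
It suffices to show that $m\to0$.

\paragraph{The risk diverges}
Let $\Omega=\{Zz\le0\}$. We have $\E[Z(z-R)]=\kappa r$, and $Z(z-R)\le0$ on
$\Omega$. By Cauchy--Schwarz, $\kappa^2r^2\le\kappa r^2\,\E[Z^2;\Omega^c]$. By
the symmetry of $Z$, this says
$$
\tfrac12\,\E\big[Z^2;\,r|Z|\le|\eps|\big]=\E[Z^2;\Omega]\le\delta .
$$
The left side is positive and nonincreasing in $r$, so $r\to\infty$ as
$\delta\to0$.

\paragraph{Large values of $Z$}
Fix $M>0$. Since $0\le f'\le1$, integration by parts and Cauchy--Schwarz give
$\E[ZR|R|]=2r\,\E[|R|f'(z)]\le2sm$. Outside $\Omega$ we have $ZR|R|=|Z|R^2$. On
$\Omega$ we have $|R|\le|z|\le|\eps|$. Hence
$\E[|Z|R^2]\le2sm+2\sigma_\eps^2$. Using $s\le\sigma_\eps+m$, we get
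$$
\E[R^2;|Z|>M]\le 3(m^2+\sigma_\eps^2)/M .
$$

\paragraph{Bounded values of $Z$}
If $|Z|\le M$ and $|\eps|>r$, then $|R|\le(M+1)|\eps|$. Since $r\to\infty$, this
event contributes $o(1)$ to $m^2$. If $|Z|\le M$ and $|\eps|\le r$, then
$|R|\le\int_Jf'$, where $J=[-(M+1)r,(M+1)r]$. On $J$ the density of $z$ is at
least $\mathbf{P}(|\eps|\le r)\,\varphi(M+2)/r$, with $\varphi$ the standard
normal density. For large $r$, the first equation of \eqref{eq:system} thus gives
$\int_Jf'\le C_M\,r\delta=C_M\,s\sqrt\delta$, where $C_M=2/\varphi(M+2)$. So this
event contributes at most $2C_M^2\,\delta\,(m^2+\sigma_\eps^2)$.

Altogether, $m^2\le(3/M+o(1))(m^2+\sigma_\eps^2)$ for every fixed $M$. Hence
$m\to0$. \qed

\begin{thebibliography}{99}

\bibitem{BDKPT} P.~C. Bellec, J.-H. Du, T.~Koriyama, P.~Patil and K.~Tan.
Corrected generalized cross-validation for finite ensembles of penalized
estimators. arXiv:2310.01374, 2023.

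\bibitem{BK} P.~C. Bellec and T.~Koriyama. Asymptotics of resampling without
replacement in robust and logistic regression. arXiv:2404.02070, 2024.

\bibitem{Clarte} L.~Clart\'e, A.~Vandenbroucque, G.~Dalle, B.~Loureiro,
F.~Krzakala and L.~Zdeborov\'a. Analysis of bootstrap and subsampling in
high-dimensional regularized regression. \emph{UAI}, 2024. arXiv:2402.13622.

\bibitem{DuPatil} J.-H. Du and P.~Patil. Implicit regularization paths of
weighted neural representations. arXiv:2408.15784, 2024.

\bibitem{Efron} B.~Efron. Bootstrap methods: another look at the jackknife.
\emph{Ann. Statist.}, 7:1--26, 1979.

\bibitem{EK13} N.~El Karoui. Asymptotic behavior of unregularized and
ridge-regularized high-dimensional robust regression estimators: rigorous
results. arXiv:1311.2445, 2013.

\bibitem{EBBLY} N.~El Karoui, D.~Bean, P.~J. Bickel, C.~Lim and B.~Yu. On robust
regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA},
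110:14557--14562, 2013.

\bibitem{EKP} N.~El Karoui and E.~Purdom. Can we trust the bootstrap in
high-dimension? arXiv:1608.00696, 2016. Section numbers refer to this version.
Journal version: \emph{J. Mach. Learn. Res.}, 19(5):1--66, 2018.

\bibitem{Haff} L.~R. Haff. An identity for the Wishart distribution with
applications. \emph{J. Multivariate Anal.}, 9:531--544, 1979.

\bibitem{KSS} P.~Kline, R.~Saggio and M.~S{\o}lvsten. Leave-out estimation of
variance components. \emph{Econometrica}, 88:1859--1898, 2020.

\bibitem{LJB} D.~LeJeune, H.~Javadi and R.~G. Baraniuk. The implicit
regularization of ordinary least squares ensembles. \emph{AISTATS}, 2020.
arXiv:1910.04743.

\bibitem{SB} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of
eigenvalues of a class of large dimensional random matrices.
\emph{J. Multivariate Anal.}, 54:175--192, 1995.

\bibitem{WuSun} M.~Wu and Q.~Sun. Ensemble linear interpolators: the role of
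ensembling. arXiv:2309.03354, 2023.

\end{thebibliography}

\end{document}
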